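# Comparative Patience in Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a prize sequence is delayed, the members of a group can be ranked by their proportional losses. We ask which rankings can occur. All of them can if and only if no coalition is more patient, in the sense of Whitmeyer (2024), than a disjoint coalition. For exponential discounters with distinct discount factors $\delta_i\in(0,1)$, this happens exactly when the horizon reaches a critical length. That length is asymptotic to $\sum_i(1+\delta_i)/(1-\delta_i)$, provided each agent's share of the sum vanishes. Under a stronger condition of the same kind, we find the second-order term, whose coefficient is the first zero of the Airy function. We also characterize, at every horizon, the sets of exponential discounters that a delay can hurt most.

## 1. Introduction

A delay hurts everyone who is waiting, but not equally. This paper asks what the discount rules of a group tell us about who is hurt most.

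For two agents the answer is due to Whitmeyer (2024). He calls Alice more patient than Bob if no delay of a prize sequence costs her proportionally more than it costs him, and he characterizes this relation. The relation is demanding. Once the horizon is long enough, two different exponential discounters are incomparable: some delays hurt Alice more, and others hurt Bob more.

It is tempting to conclude that nothing can be predicted at such horizons. That conclusion fails as soon as Carol joins them. No two of the three need be comparable, and yet it may be impossible for Bob to lose the least. When, then, does a group run out of predictions?

Call a group *free* if every ranking of its members is the ranking of their losses from some delay. Theorem 2.3 shows that a group is free if and only if no coalition is more patient than a disjoint coalition, where a coalition discounts by a weighted average of its members' rules.

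We then study exponential discounters with factors $1>\delta_1>\dots>\delta_n>0$. Such a group is free exactly when the horizon is at least a critical value $T^*$. Let

$$\tau_i=\frac{1+\delta_i}{1-\delta_i},\qquad S=\sum_{i=1}^n\tau_i,\qquad w=\Big(\sum_{i=1}^n(\tau_i^3-\tau_i)\Big)^{1/3}.$$

Our main result, Theorem 3.5, says that $|T^*-S|\le C(1+w)$ for an absolute constant $C$. It also says that along any sequence of groups with $\tau_1/w\to0$,

$$T^*=S-(2.3381\ldots)\,w+o(w),$$

where $-2.3381\ldots$ is the first zero of the Airy function. Nothing is assumed about the spacing of the discount factors. To first order, each agent adds her own $\tau_i$ periods to the horizon, whoever the others are.

For example, spread $n$ discount factors evenly between $0.90$ and $0.99$. From $101$ periods on, no two agents are comparable. For large $n$, however, some rankings remain impossible until the horizon is about $50n$.

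Finally, Proposition 3.7 gives the exact horizon at which any given set of agents can be the hardest hit. When no single agent matters much, a typical set needs about half of $T^*$, with Gaussian fluctuations (Corollary 3.8).

In economics, the closest work is Whitmeyer (2024), whose Corollary 3.11 settles the case $n=2$. Quah and Strulovici (2013) study a weaker pairwise order. Weighted averages of exponential discounters appear in Jackson and Yariv (2015) and Chambers and Echenique (2018), who ask how a group should evaluate streams rather than how a loss falls on its members.

The mathematics has several antecedents. Our exact results use the zero-counting and duality methods of Karlin and Studden (1966). The critical horizon is a discrete relative of the minimal time needed to reach a steady state with a nonnegative control, for which Lohéac, Trélat and Zuazua (2021) describe the optimal controls. The nearest estimate we know is Stefánsson's (2013): after a change of variable, he shows that the zeros of orthogonalized exponentials with rates $r_i$ lie below $2\sum_i1/r_i$, the continuous-time analogue of $S$. That is a one-sided bound on a different quantity. The Airy zero is familiar from the largest zero of a Laguerre polynomial (Szegő 1975), which corresponds to continuous time and coinciding rates. Airy behavior of the coefficients of powers of a Blaschke factor was established by Szehr and Zarouf (2020) and by Borichev, Fouchet and Zarouf (2021). We use a weak form of that phenomenon, and prove what we need.

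## 2. Rankings of Losses

The horizon is $T\in\{2,3,\dots\}\cup\{\infty\}$. "Increasing" and "decreasing" are meant weakly. A *discounting sequence* $\alpha=\{\alpha_t\}_{t=1}^T$ is strictly positive, decreasing and summable. Its scale plays no role, so we set $\alpha_1=1$. We write $\alpha\cdot x=\sum_t\alpha_tx_t$.

A *delay* is a pair $(x,y)$ of nonnegative summable prize sequences with the same strictly positive sum, such that
$$D_t:=\sum_{s\le t}(x_s-y_s)\ge0\quad\text{for all }t.$$
The *loss* of an agent who discounts by $\alpha$ is

$$L_\alpha=\frac{\alpha\cdot x}{\alpha\cdot y}-1=\frac{\sum_{t<T}D_t(\alpha_t-\alpha_{t+1})}{\alpha\cdot y},\tag{1}$$

where the second equality is summation by parts. Measuring the loss relative to $\alpha\cdot x$ would rank agents in the same way.

**Definition 2.1** (Whitmeyer 2024). $\alpha$ is *more patient* than $\beta$ if $L_\alpha\le L_\beta$ for every delay.

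Whitmeyer shows that this holds if and only if

$$\alpha_t-\alpha_{t+1}\le\beta_t-\beta_{t+1}\quad\text{for all }t<T.\tag{2}$$

Sufficiency can be read off (1), since (2) implies $\alpha_t\ge\beta_t$ for all $t$.

Now take a group of $n\ge2$ agents with discounting sequences $\alpha^1,\dots,\alpha^n$ and losses $L_1,\dots,L_n$.

**Definition 2.2.** The group is *free* if every ranking of its members, with ties allowed, is the ranking of their losses from some delay with $x\ne y$. A delay *singles out* a nonempty proper subset $A$ of the group if $L_i>L_j$ for all $i\in A$ and $j\notin A$.

A *coalition* is a convex combination $\sum_ip_i\alpha^i$, and its *members* are the agents with $p_i>0$. A coalition's loss is an average of its members' losses, with weights proportional to $p_i\,\alpha^i\cdot y$.

Coalitions can be comparable when individuals are not. Let $T=3$, and let Alice, Bob and Carol discount exponentially with factors $\frac12$, $\frac13$ and $\frac14$. Their vectors $(\alpha_1-\alpha_2,\alpha_2-\alpha_3)$ are

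$$\left(\tfrac12,\tfrac14\right),\qquad\left(\tfrac23,\tfrac29\right),\qquad\left(\tfrac34,\tfrac3{16}\right),$$

so no two are comparable. The equally weighted coalition of Alice and Carol has the vector $(\frac58,\frac7{32})$ and is more patient than Bob. Hence Bob never loses strictly less than both of them.

Obstructions of this kind are the only ones.

**Theorem 2.3.** *The following are equivalent.*

1. *The group is free.*
2. *Every nonempty proper subset can be singled out.*
3. *No coalition is more patient than a coalition with disjoint membership.*
4. *There is no $c\in\mathbb R^n\setminus\{0\}$ for which $\sum_ic_i\alpha^i$ is nonnegative and increasing.*

*Proof.* $(1\Rightarrow2)$ This is immediate.

$(2\Rightarrow3)$ If a delay singles out the members of a coalition, that coalition loses strictly more than any disjoint one.

$(3\Rightarrow4)$ Suppose such a $c$ exists. Let $p$ and $q$ be the sums of its positive and negative parts. The first term of $\sum_ic_i\alpha^i$ is $p-q$, so $p\ge q$ and $p>0$.

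If $q>0$, write $\sum_ic_i\alpha^i=p\alpha-q\beta$ for disjoint coalitions $\alpha$ and $\beta$. Then

$$p(\alpha_t-\alpha_{t+1})\le q(\beta_t-\beta_{t+1})\le p(\beta_t-\beta_{t+1}),$$

so $\alpha$ is more patient than $\beta$. If $q=0$, any agent with $c_i>0$ has a constant discounting sequence, and so is more patient than any other agent.

$(4\Rightarrow1)$ For $t<T$ let $d_t=(\alpha^i_t-\alpha^i_{t+1})_{i=1}^n$. Let $\Gamma\subset\mathbb R^n$ be the cone of finite nonnegative combinations of these vectors. If $\mathbf 1=(1,\dots,1)$ were not interior to $\Gamma$, separation would give $c\ne0$ with $c\cdot d_t\le0\le c\cdot\mathbf 1$ for all $t$. This contradicts statement 4. Thus

$$\mathbf 1\in\operatorname{int}\Gamma.\tag{3}$$

Choose $v$ close to $\mathbf 1$ with its coordinates in the desired order. Let $y_1=1$ and $y_t=\varepsilon2^{-t}$ for $t\ge2$. For small $\varepsilon>0$, (3) gives a finitely supported $D\ge0$ with

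$$\big(v_i\,\alpha^i\cdot y\big)_{i=1}^n=\sum_{t<T}D_td_t.$$

Set $x_t=y_t+\eta(D_t-D_{t-1})$, where $D_0=0$ and, if $T$ is finite, $D_T=0$. For small $\eta>0$ the pair $(x,y)$ is a delay, and (1) gives $L_i=\eta v_i$. ∎

By (3), a free group needs $T\ge n+1$. At the other extreme, an infinite sequence that is nonnegative, increasing and summable must vanish. Hence:

**Corollary 2.4.** *If $T=\infty$, a group is free if and only if its discounting sequences are linearly independent.*

## 3. The Critical Horizon

From now on $\alpha^i_t=\delta_i^{t-1}$, with $1>\delta_1>\dots>\delta_n>0$. Let $K$ be the $n$-dimensional space of functions

$$f(t)=\sum_{i=1}^nc_i\delta_i^t,\qquad t=0,1,2,\dots$$

**Definition 3.1.** A nonzero $f\in K$ *climbs to* $m$ if $0\le f(0)\le\dots\le f(m)$. Let $M$ be the largest $m$ to which some $f$ climbs. The *critical horizon* is $T^*=M+2$.

We also apply this definition to a single agent, for whom $T^*=2$. Our first tool is classical (Pólya and Szegő 1976, Part V, Chapter 1). Zeros are counted with multiplicity.

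**Lemma 3.2** (Descartes' Rule). *Let $\rho_1>\dots>\rho_m>0$. A nonzero function $t\mapsto\sum_j\gamma_j\rho_j^t$ has no more real zeros than $\gamma$ has sign changes. A nonzero real power series converging on $(-1,1)$ has no more zeros in $(0,1)$ than its coefficients have sign changes.*

The rule yields a longest climber of a simple shape. Proofs not given in the text are in Appendix A.

**Lemma 3.3.** *$M$ is finite. Some $f=\sum_ic_i\delta_i^t$ climbs to $M$, decreases from $M$ on, and has $(-1)^{i-1}c_i>0$ for all $i$.*

It follows that a single pattern of losses decides whether all patterns are possible.

**Proposition 3.4.** *The following are equivalent: the group is free; the odd-numbered agents can be singled out; $T\ge T^*$.*

*Proof.* By statement 4 of Theorem 2.3, the group is free if and only if $T-1>M$. In that case the odd-numbered agents can be singled out. If $T-1\le M$, apply the argument for $(3\Rightarrow4)$ to the coefficients in Lemma 3.3. A coalition of the odd-numbered agents is then more patient than a coalition of the even-numbered ones, so the former cannot be singled out. ∎

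For two agents, (2) gives

$$T^*=3+\left\lfloor\frac{\log\frac{1-\delta_2}{1-\delta_1}}{\log(\delta_1/\delta_2)}\right\rfloor.\tag{4}$$

The next theorem deals with groups of any size. Recall $\tau_i$, $S$ and $w$ from the introduction. Let $a_1=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 3.5.**

1. *There is an absolute constant $C$ such that $|T^*-S|\le C(1+w)$ for every $n\ge1$ and all distinct discount factors in $(0,1)$.*
2. *Along any sequence of such groups with $\tau_1/w\to0$,*
$$\frac{T^*-S}{w}\longrightarrow a_1.$$

The proof rests on the Taylor coefficients of $\prod_i(z-\delta_i)/(1-\delta_iz)$. Their left shifts belong to $K$, and their right shifts are orthogonal to $K$. Viewed as a signed distribution of dates, they have mean $S$, variance zero and third cumulant $w^3/2$. This is why the correction has a cube-root scale and an Airy limit. The argument for the first statement is by compactness and does not give a value for $C$.

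Since $w^3\le\tau_1^2S$, we obtain the additive law.

**Corollary 3.6.** *Along any sequence of groups with $\tau_1/S\to0$, we have $T^*/S\to1$.*

If the discount factors are evenly spread over $[0.90,0.99]$, then

$$\frac{T^*}{n}\to\frac1{0.09}\int_{0.90}^{0.99}\frac{1+\delta}{1-\delta}\,d\delta\approx50.2.$$

By Cauchy's mean value theorem, the fraction in (4) equals $\delta/(1-\delta)$ for some $\delta\in(\delta_2,\delta_1)$. So every pair in this group has a critical horizon of at most $101$.

What can happen before the horizon reaches $T^*$? Call agent $i$ a *switch* of a set $A$ if exactly one of $i-1$ and $i$ belongs to $A$, where $0\notin A$. Let $\operatorname{sw}(A)$ be the subgroup of switches. For instance, if $n=6$ and $A=\{2,3,6\}$, then $\operatorname{sw}(A)=\{2,4,6\}$.

**Proposition 3.7.** *A nonempty proper subset $A$ can be singled out if and only if $T$ is at least the critical horizon of $\operatorname{sw}(A)$.*

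The discount factors of the other agents are irrelevant. We can therefore count the sets that can be singled out. Let $\sigma=(\sum_i\tau_i^2)^{1/2}$, and let $\mathcal N$ be the standard normal distribution function.

**Corollary 3.8.** *Along any sequence of groups with $\tau_1/\sigma\to0$, the proportion of subsets that can be singled out at horizon $T$ is*

$$\mathcal N\!\left(\frac{2T-S}{\sigma}\right)+o(1),$$

*uniformly in $T$.*

*Proof.* The hypothesis forces $n\to\infty$ and $\sigma\to\infty$, so the two trivial subsets are negligible. The map $A\mapsto\operatorname{sw}(A)$ is a bijection on subsets. If $A$ is uniformly random, each agent is therefore a switch independently with probability $\frac12$.

By Theorem 3.5, the critical horizon of $\operatorname{sw}(A)$ differs from $\sum_{i\in\operatorname{sw}(A)}\tau_i$ by at most $C(1+w)$. This is $o(\sigma)$, because $w^3\le\tau_1\sigma^2$. The random sum has mean $S/2$ and variance $\sigma^2/4$. Proposition 3.7 and Lindeberg's central limit theorem give the result, and the convergence is uniform because $\mathcal N$ is continuous. ∎

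## A. Omitted Proofs

### A.1. Lemma 3.3 Proof

The map $f\mapsto g$, where $g(t)=f(t+1)-f(t)$, is a bijection of $K$, and $f(0)=-\sum_{t\ge0}g(t)$. So $f$ climbs to $m$ if and only if

$$g\ne0,\qquad g(0),\dots,g(m-1)\ge0,\qquad\sum_{t\ge0}g(t)\le0.\tag{5}$$

The unit-norm solutions of (5) form compact sets that decrease in $m$ and have empty intersection. Hence $M$ is finite.

By maximality, every solution of (5) with $m=M$ has $g(M)<0$. The polyhedron

$$\Pi=\{g\in K:\ g(0),\dots,g(M-1)\ge0,\ g(M)=-1\}$$

therefore contains a point with $\sum_tg(t)\le0$. A nonzero recession direction of $\Pi$ is nonnegative on $\{0,\dots,M\}$, so its sum is strictly positive, again by maximality. Thus $\Pi$ contains no line, and $\sum_tg(t)$ attains its minimum over $\Pi$ at a vertex $g$. This vertex satisfies (5) with $m=M$.

At a vertex, $n$ independent constraints bind, so $g$ vanishes at $n-1$ points of $\{0,\dots,M-1\}$. By Lemma 3.2, it has no other real zeros, and its coefficients alternate strictly in sign. Hence $g<0$ on $[M,\infty)$, and its coefficient on $\delta_1^t$ is negative. Dividing the $i$th coefficient by $\delta_i-1$ gives the required $f$. ∎

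### A.2. Theorem 3.5 Proof

Consider a sequence of groups, indexed by $\nu$, together with scales $\ell\to\infty$. We usually suppress $\nu$. We treat two cases, labelled by $\lambda$:

- $\lambda=0$: $w/\ell\to0$. Put $\xi_0=0$.
- $\lambda=1$: $\ell=w$ and $\tau_1/w\to0$. Put $\xi_1=a_1$.

We shall prove that in both cases

$$\frac{M-S}{\ell}\to\xi_\lambda.\tag{6}$$

The case $\lambda=1$ is statement 2, since $\tau_1>1$ forces $w\to\infty$. If statement 1 failed, some sequence of groups would have $|M-S|/(1+w)\to\infty$. Taking $\ell=|M-S|$ would then contradict the case $\lambda=0$.

From here on $x$ is a real variable. The standard facts about $\mathrm{Ai}$ and $\mathrm{Bi}$ that we use are in Olver et al. (2010, Chapter 9).

Write $\hat\psi(\omega)=\int\psi(s)e^{-i\omega s}ds$. For a real Schwartz function $\psi$, define

$$H\psi(x)=\frac1{2\pi}\int e^{-i\lambda\omega^3/12-i\omega x}\hat\psi(\omega)\,d\omega.$$

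Then $\widehat{H\psi}(\omega)=e^{i\lambda\omega^3/12}\hat\psi(-\omega)$. So $H$ is an involution of the real Schwartz space, and it extends to a self-adjoint unitary operator on $L^2$. Moreover,

$$\int H\psi=\int\psi,\qquad(H\psi)'=-H(\psi'),\qquad H[\psi(\cdot-s)](x)=H\psi(x+s).$$

If $\lambda=0$, then $H\psi(x)=\psi(-x)$. If $\lambda=1$, then

$$H\psi(x)=\int\mathcal A(x+s)\psi(s)\,ds,\qquad\mathcal A(x)=2^{2/3}\mathrm{Ai}(2^{2/3}x).$$

The counterpart of $H$ for the $\nu$th group is built from

$$B(z)=\prod_{i=1}^n\frac{z-\delta_i}{1-\delta_iz}=\sum_{k\ge0}b_kz^k.$$

Set $b_k=0$ for $k<0$, and define

$$H_\nu\psi(x)=\sum_kb_k\,\psi\!\left(\frac{k-S}{\ell}-x\right),\qquad x_t=\frac{t-S}{\ell}\quad(t\in\mathbb Z).$$

**Claim A.1.** *Let $\psi$ be a real Schwartz function.*

(a) $\sup_x(1+x^2)\,|H_\nu\psi(x)-H\psi(x)|\to0$.

(b) *If $\psi$ vanishes on $(-\infty,0]$, then $t\mapsto H_\nu\psi(x_t)$, for $t\ge0$, belongs to $K$.*

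(c) *If $\psi$ vanishes on $[0,\infty)$, then $H_\nu\psi(x_t)=0$ for $t<0$, and $\sum_{t\ge0}f(t)H_\nu\psi(x_t)=0$ for all $f\in K$.*

*Proof.* We have $H_\nu\psi(x_t)=\sum_{j\in\mathbb Z}b_{t+j}\psi(j/\ell)$. By partial fractions, $b_k$ is a fixed linear combination of the $\delta_i^k$ for $k\ge1$. This gives (b). In (c) only the terms with $j\le-1$ appear. For these, $b_{t+j}=0$ when $t<0$, and $\sum_{t\ge0}\delta_i^tb_{t+j}=\delta_i^{-j}B(\delta_i)=0$.

For (a), write $B(e^{i\theta})=e^{i\Theta(\theta)}$, with $\Theta$ smooth on $\mathbb R$ and $\Theta(0)=0$. Then

$$\Theta'(\theta)=\sum_j\frac{1-\delta_j^2}{|1-\delta_je^{i\theta}|^2}=\sum_j\frac{\tau_j}{1+(\tau_j^2-1)\sin^2(\theta/2)}.$$

Fourier inversion gives

$$H_\nu\psi(x)=\frac1{2\pi}\int e^{-i\Phi(\omega)-i\omega x}\hat\psi(\omega)\,d\omega,\qquad\Phi(\omega)=\frac{S\omega}{\ell}-\Theta\!\left(\frac\omega\ell\right).$$

With $q_j=1+(\tau_j^2-1)\sin^2\frac{\omega}{2\ell}\ge1$, we find

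$$\Phi'(\omega)=\frac{\sin^2\frac{\omega}{2\ell}}{\ell}\sum_j\frac{\tau_j^3-\tau_j}{q_j},\qquad\Phi''(\omega)=\frac{\sin\frac{\omega}{\ell}}{2\ell^2}\sum_j\frac{\tau_j^3-\tau_j}{q_j^2}.$$

Thus $|\Phi'|\le(w/\ell)^3\omega^2/4$ and $|\Phi''|\le(w/\ell)^3|\omega|/2$. If $\lambda=1$, then $\max_jq_j\to1$ locally uniformly in $\omega$. In both cases, therefore, $\Phi\to\lambda\omega^3/12$ locally uniformly, together with its first two derivatives.

The function $(e^{-i\Phi}-e^{-i\lambda\omega^3/12})\hat\psi$ and its first two derivatives tend to zero pointwise and are dominated by a fixed rapidly decreasing function. They therefore tend to zero in $L^1$. Two integrations by parts give (a). ∎

The next two claims solve the limiting problem. Let $\mathcal V$ be the space of real Schwartz functions $G$ for which $HG$ vanishes on $(-\infty,0]$.

**Claim A.2.** *Let $\xi<\xi_\lambda$. There are $G,Q\in\mathcal V$ such that $G\ge0$ on $(-\infty,\xi]$, $\int G<0$, $Q\ge0$ everywhere, and $\int_\xi^\infty Q>0$.*

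*Proof.* If $\lambda=0$, let $Q$ be a nonnegative smooth bump supported in $(\xi,0)$, and let $G=-Q$.

Let $\lambda=1$. For a nonzero real $\varphi\in C_c^\infty(0,\infty)$, put

$$P(x)=\int\mathrm{Ai}(x+s)\varphi(s)\,ds,\qquad Q=P^2,\qquad G=(\xi-x)P^2.$$

Since $\hat P(\omega)=e^{i\omega^3/3}\hat\varphi(-\omega)$, the function $P$ is Schwartz, and $\varphi\mapsto P$ preserves $L^2$ inner products. Also, $P$ is entire and nonzero, so $\int_\xi^\infty Q>0$.

To see that $Q\in\mathcal V$, we use the computation behind the classical formula for a product of Airy functions. We have

$$\tfrac13\left(\tfrac\omega2+u\right)^3+\tfrac13\left(\tfrac\omega2-u\right)^3=\tfrac{\omega^3}{12}+\omega u^2.$$

Applying this to $\hat Q=(2\pi)^{-1}\hat P*\hat P$ gives

$$\widehat{HQ}(-\omega)=e^{-i\omega^3/12}\hat Q(\omega)=\frac1{2\pi}\int e^{i\omega u^2}\hat\varphi\!\left(-\tfrac\omega2-u\right)\hat\varphi\!\left(-\tfrac\omega2+u\right)du.$$

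For $\operatorname{Im}z\ge0$ we have $\hat\varphi(-z)=O((1+|z|)^{-1})$. The right side is therefore bounded and continuous on $\operatorname{Im}\omega\ge0$, and analytic in the interior. By the Paley–Wiener theorem, $HQ$ vanishes on $(-\infty,0]$.

The equation $\mathcal A''=4x\mathcal A$ gives $xH\psi=H(\psi''/4-s\psi)$. So $\mathcal V$ is closed under multiplication by $x$, and $G\in\mathcal V$. Likewise, $xP$ is the image of $\varphi''-s\varphi$ under the map $\varphi\mapsto P$. Hence

$$\int G=\int_0^\infty\big(\varphi'(s)^2+(s+\xi)\varphi(s)^2\big)\,ds.$$

At $\varphi_0(s)=\mathrm{Ai}(s+a_1)$, the right side equals $(\xi-a_1)\int_0^\infty\varphi_0^2<0$. Since $\varphi_0(0)=0$ and $\varphi_0$ decays rapidly, it can be approximated by functions in $C_c^\infty(0,\infty)$ in the norm $(\int_0^\infty\varphi'^2+(1+s)\varphi^2)^{1/2}$. A close enough approximation gives $\int G<0$. ∎

**Claim A.3.** *Let $\lambda=1$ and $\xi>a_1$. Let $G=Hu$, where $u\in L^2$ is real and vanishes on $(-\infty,0)$. If $G$ is integrable, $G\ge0$ almost everywhere on $(-\infty,\xi]$, and $\int G\le0$, then $G=0$.*

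*Proof.* Let $\zeta(z)=\frac23z^{3/2}$, with the principal branch, and let $E(z)=e^{-\operatorname{Re}\zeta(z)}$. The function $E$ is continuous on $\mathbb C$. As $|z|\to\infty$,

$$\mathrm{Ai}(z)=\frac{e^{-\zeta(z)}(1+o(1))}{2\sqrt\pi\,z^{1/4}}\quad\text{for }|\arg z|\le\tfrac{2\pi}3,$$

$$\mathrm{Ai}(-z)=\frac{\cos(\zeta(z)-\frac\pi4)+o(e^{|\operatorname{Im}\zeta(z)|})}{\sqrt\pi\,z^{1/4}}\quad\text{for }|\arg z|\le\tfrac\pi3.$$

In the second sector $E(-z)=e^{|\operatorname{Im}\zeta(z)|}$. So $\mathrm{Ai}=O(E)$ and $\mathcal A=O(E^2)$ on $\mathbb C$.

Define $r_k>0$ by $\zeta(r_k)=(k+\frac14)\pi$. When $|z|=r_k$, the argument of the cosine stays at distance at least $\pi/4$ from the cosine's zeros. Consequently,

$$1/\mathrm{Ai}(z)=O\big(|z|^{1/4}/E(z)\big)\quad\text{on the circles }|z|=r_k.\tag{7}$$

The connection formula for $\mathrm{Bi}$ gives

$$|\mathrm{Bi}(z)\mp i\,\mathrm{Ai}(z)|=2\,|\mathrm{Ai}(ze^{\mp2\pi i/3})|=O(1/E(z))\quad\text{for }\pm\operatorname{Im}z\ge0.\tag{8}$$

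Next we bound $G$. For $s\ge0$,

$$E(z+s)=E(z)\exp\Big(-\int_0^s\operatorname{Re}\sqrt{z+r}\,dr\Big).$$

The integrand is nonnegative, increases in $r$, and is at least $1$ when $r\ge|z|+1$. So $G$ agrees almost everywhere with the entire function $\int_0^\infty\mathcal A(z+s)u(s)\,ds$, with which we identify it. By Cauchy–Schwarz, $G(z)=O((1+|z|)^{1/2}E(z)^2)$. Fix $\eta\in(0,\xi-a_1]$. Then

$$G(z+\eta)=O\big((1+|z|)^{1/2}E(z)^2e^{-2\eta\operatorname{Re}\sqrt z}\big).\tag{9}$$

For $0<\varepsilon\le\eta/2$, define the entire functions

$$\rho_\varepsilon(z)=\left(\frac{\sinh(\varepsilon\sqrt z)}{\varepsilon\sqrt z}\right)^4,\qquad J(z)=G(z+\eta)\rho_\varepsilon(z).$$

For fixed $\varepsilon$, (9) gives $J(z)=O(|z|^{-3/2}E(z)^2)$ as $|z|\to\infty$.

Integrate $\pi J\,\mathrm{Bi}/\mathrm{Ai}$ counterclockwise around $|z|=r_k$. By (7) and (8), the integrand is $\pm i\pi J+O(r_k^{-5/4})$ on the upper and lower semicircles respectively. As $J$ is entire, the integral equals $-2\pi i\int_{-r_k}^{r_k}J+o(1)$.

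The poles of the integrand lie at the zeros $a_1>a_2>\cdots$ of $\mathrm{Ai}$, which are real and simple. The Wronskian identity $\mathrm{Ai}\,\mathrm{Bi}'-\mathrm{Ai}'\,\mathrm{Bi}=1/\pi$ shows that the residue at $a_j$ is $-J(a_j)/\mathrm{Ai}'(a_j)^2$. Letting $k\to\infty$,

$$\int_{\mathbb R}J=\sum_{j\ge1}\frac{J(a_j)}{\mathrm{Ai}'(a_j)^2}\ \ge\ \frac{J(a_1)}{\mathrm{Ai}'(a_1)^2}.$$

The inequality holds because $a_j+\eta\le\xi$ and $\rho_\varepsilon\ge0$ on $\mathbb R$.

Now let $\varepsilon\to0$, so that $\rho_\varepsilon\to1$. On the negative axis $\rho_\varepsilon\le1$ and $G$ is integrable. On the positive axis $\rho_\varepsilon(x)\le e^{2\eta\sqrt x}$ and (9) applies. Dominated convergence gives

$$0\ge\int G\ge\frac{G(a_1+\eta)}{\mathrm{Ai}'(a_1)^2}\ge0.$$

So the entire function $G$ vanishes on $(a_1,\xi]$, and hence everywhere. ∎

We can now prove (6).

**Lower bound.** Fix $\xi<\xi_\lambda$, and take $G$ and $Q$ from Claim A.2. Let

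$$R(x)=\int_0^\infty\frac{Q(x+s)}{1+s^2}\,ds.$$

Since $Q$ has positive mass on a bounded interval to the right of $\xi$, the function $(1+x^2)R(x)$ is bounded away from zero on $(-\infty,\xi]$. It is bounded above on $\mathbb R$, because

$$\int_{\mathbb R}\frac{ds}{(1+(x+s)^2)(1+s^2)}=\frac{2\pi}{4+x^2}.\tag{10}$$

For small $\varepsilon>0$, the function $W=G+\varepsilon R$ therefore satisfies

$$\int W<0,\qquad\inf_{x\le\xi}(1+x^2)W(x)>0.$$

Define

$$W_\nu(x)=H_\nu(HG)(x)+\varepsilon\int_0^\infty\frac{H_\nu(HQ)(x+s)}{1+s^2}\,ds.$$

By Claim A.1(a) and (10), $\sup_x(1+x^2)|W_\nu-W|\to0$. So for large $\nu$ we have $W_\nu>0$ on $(-\infty,\xi]$. We also have $\sum_{t\in\mathbb Z}W_\nu(x_t)<0$, since this sum divided by $\ell$ tends to $\int W$.

Put $g(t)=W_\nu(x_t)$ for $t\ge0$. As $H_\nu\psi(x+s)=H_\nu[\psi(\cdot-s)](x)$ and $K$ is finite-dimensional, Claim A.1(b) gives $g\in K$.

If $S+\xi\ell<0$, then trivially $M>S+\xi\ell$. Otherwise the terms $W_\nu(x_t)$ with $t<0$ are positive, so $\sum_{t\ge0}g(t)<0$. Then (5) holds with $m=\lfloor S+\xi\ell\rfloor+1$, and again $M>S+\xi\ell$. Thus $\liminf(M-S)/\ell\ge\xi_\lambda$.

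**Upper bound.** Suppose that $M\ge S+(\xi+3\varepsilon)\ell$ along a subsequence, where $\xi>\xi_\lambda$ and $\varepsilon>0$. Put $m=\lfloor S+\xi\ell\rfloor$ and $h=\lceil\varepsilon\ell\rceil$. For large $\nu$,

$$M-2h\ge m\ge0.$$

When $\lambda=1$, the second inequality uses $S/w\ge(w/\tau_1)^2\to\infty$.

Say that a sequence *peaks* at $p$ if it increases up to $p$ and decreases afterwards. The function $f$ of Lemma 3.3 is nonnegative and peaks at $M$. We smooth it twice:

$$f_1(t)=\sum_{j=0}^{h-1}f(t+j),\qquad f_2(t)=\sum_{j=0}^{h-1}f_1(t+j)=\sum_{j=0}^{2h-2}\min\{j+1,\,2h-1-j\}\,f(t+j).$$

Both functions belong to $K$. The increment of $f_1$ is $f(t+h)-f(t)$. This is nonnegative for $t\le M-h$, decreasing for $M-h\le t\le M$, and nonpositive for $t\ge M$. So $f_1$ peaks at some $p_1\ge M-h$. In the same way, $f_2$ peaks at some $p_2\ge M-2h$.

The increments of $f_2$ are at most $f_1(p_1)$ in absolute value. The explicit weights give $f_2(p_1-\lfloor h/2\rfloor)\ge\frac h2f_1(p_1)$. Consequently,

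$$\tilde f(t)=\frac{f_2(t+p_2-m)}{f_2(p_2)}$$

is a nonnegative element of $K$ that peaks at $m$ with value $1$. Its increments are at most $2/h$ in absolute value.

Let $F_\nu$ be the piecewise linear function with $F_\nu(x_t)=\tilde f(\max\{t,0\})$ for $t\in\mathbb Z$. Its Lipschitz constant is at most $2/\varepsilon$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz function $F:\mathbb R\to[0,1]$. This function increases on $(-\infty,\xi]$, decreases on $[\xi,\infty)$, and has $F(\xi)=1$.

Let $\psi\in C_c^\infty(-\infty,0)$. Claim A.1(c) gives $\ell^{-1}\sum_{t\in\mathbb Z}F_\nu(x_t)H_\nu\psi(x_t)=0$. Claim A.1(a) lets us pass to the limit:

$$\int F\cdot H\psi=0.\tag{11}$$

If $\lambda=0$, (11) says that $F$ vanishes on $(0,\infty)$. This contradicts $F(\xi)=1$.

Let $\lambda=1$. Applying (11) to $\psi(\cdot+s)$ gives $\int F(x+s)H\psi(x)\,dx=0$ for all $s\ge0$. Letting $s\to\infty$ gives $F(+\infty)\int\psi=0$, so $F(+\infty)=0$.

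The derivative $G=F'$ is bounded and integrable, and so lies in $L^2$. It is nonnegative almost everywhere on $(-\infty,\xi]$, and $\int G=-F(-\infty)\le0$. For every $\psi\in C_c^\infty(-\infty,0)$, integration by parts and (11) give

$$\int(HG)\,\psi=\int G\cdot H\psi=\int F\cdot H(\psi')=0.$$

So $u=HG$ vanishes on $(-\infty,0)$, and Claim A.3 gives $G=0$. Then $F$ is constant, which contradicts $F(\xi)=1$ and $F(+\infty)=0$.

Thus $\limsup(M-S)/\ell\le\xi_\lambda$. This proves (6), and with it the theorem. ∎

### A.3. Proposition 3.7 Proof

Let $i_1<\dots<i_k$ be the switches of $A$. Then $i_j\in A$ exactly when $j$ is odd.

$(\Rightarrow)$ If $k=1$, the critical horizon is $2$ and there is nothing to prove. If $k\ge2$, a delay that singles out $A$ also singles out the odd-numbered members within the subgroup $\operatorname{sw}(A)$. Apply Proposition 3.4 to that subgroup.

$(\Leftarrow)$ We need a standard consequence of Lemma 3.2.

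**Claim A.4.** *A nonzero function $h(t)=\sum_{j=1}^m\gamma_j\rho_j^t$, with distinct $\rho_j>0$, cannot weakly alternate in sign at integers $0\le t_0<\dots<t_m$.*

*Proof.* Choose $\mu\ne0$ with $\sum_{l=0}^m\mu_l\rho_j^{t_l}=0$ for every $j$. The polynomial $\sum_l\mu_l\rho^{t_l}$ has $m$ positive zeros, so the $\mu_l$ alternate strictly in sign. Since $\sum_l\mu_lh(t_l)=0$, weak alternation would force $h(t_l)=0$ for all $l$. But $h$ has at most $m-1$ zeros. ∎

We may assume $T$ is finite, since a delay can be extended by zeros. For $D\in\mathbb R_+^{T-1}$, let

$$p_D(\delta)=(1-\delta)\sum_{t=1}^{T-1}D_t\delta^{t-1}-1.$$

As $T$ is at least the critical horizon of $\operatorname{sw}(A)$, statement 4 of Theorem 2.3 holds for that subgroup. So does (3), whose proof also covers $k=1$. Hence there are $D,D'\ge0$ with

$$p_D(\delta_{i_j})=0,\qquad(-1)^{j-1}p_{D'}(\delta_{i_j})>0\qquad(j=1,\dots,k).$$

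Among such $D$, choose one that minimizes $\sum_tD_t$. Linear programming duality provides a function

$$h(t)=1-\sum_{j=1}^k\gamma_j\delta_{i_j}^t$$

that is nonnegative on $\{1,\dots,T-1\}$ and vanishes wherever $D_t>0$. Put $u_t=D_t-1$ for $t<T$ and $u_t=-1$ for $t\ge T$. Then

$$p_D(\delta)=(1-\delta)\sum_{t\ge1}u_t\delta^{t-1}\quad\text{on }(0,1).$$

Suppose $u$ has more than $k$ sign changes. Choose $k+2$ dates at which it alternates strictly, taking the last so large that $u=-1$ and $h>0$ there. The other chosen dates are less than $T$. At these dates, $h=0$ where $u>0$ and $h\ge0$ where $u<0$. This contradicts Claim A.4 with $m=k+1$.

By Lemma 3.2, $p_D$ therefore has at most $k$ zeros in $(0,1)$. These are exactly the $\delta_{i_j}$, and they are simple. As $p_D(1)=-1$, every agent $i$ who is not a switch has $p_D(\delta_i)>0$ if $i\in A$ and $p_D(\delta_i)<0$ if $i\notin A$. The function $p_{D'}$ has the corresponding strict signs at the switches. For small $\theta>0$, the vector $D''=(1-\theta)D+\theta D'$ thus satisfies

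$$p_{D''}(\delta_i)>0\ \text{ for }i\in A,\qquad p_{D''}(\delta_i)<0\ \text{ for }i\notin A.$$

Build a delay from $D''$ as in the proof of Theorem 2.3. Its losses are

$$L_i=\eta\,\frac{1+p_{D''}(\delta_i)}{\alpha^i\cdot y}.$$

The denominators can be made arbitrarily close to $1$, and the delay then singles out $A$. ∎
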